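\documentclass[11pt]{article}
\usepackage{algorithm,algpseudocode,amsmath,amssymb,amsthm,bm,fullpage}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Robust Multi-Dimensional Scaling without Incoherence\\ via Reweighted Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust multi-dimensional scaling (RMDS) asks for $n$ points in $\mathbb{R}^r$, given their pairwise distances with a fraction $\alpha$ of outliers at each point. Deng and Wang proved linear convergence of an alternating projection method for $\alpha=O(1/(\mu r\kappa^2))$, where $\mu$ and $\kappa$ are the incoherence and the condition number of the Gram matrix. We remove both parameters. Our algorithm learns a weight for each point by checking the predicted distance from the point to itself. It converges linearly whenever the points contain $\tau$ disjoint nondegenerate simplices and each point has at most $c\tau$ outliers, where $c>0$ is an absolute constant. This allows $\alpha$ of order $1/r$ for every configuration in general position, and of order $1/(\mu r)$ for every $\mu$-incoherent one. The guarantee is deterministic, entrywise, and stable under noise. Its order is optimal, since no method can tolerate $\lceil\tau/4\rceil$ outliers per point in the worst case.
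\end{abstract}

\section{Introduction}

Multi-dimensional scaling (MDS) turns a table of pairwise distances into coordinates, and it is a basic tool in sensor localization and molecular conformation \cite{Dokmanic}. The classic solution is spectral, so a few wrong measurements can displace all the points. Robust multi-dimensional scaling (RMDS) is the task of finding the coordinates in spite of such outliers.

Let $D^\star$ be the squared Euclidean distance matrix (EDM) of $x_1,\dots,x_n\in\mathbb{R}^r$, and suppose that up to $\alpha n$ entries in each row are corrupted. Methods for this problem include $l_1$ fitting \cite{Cayton}, sparsity penalties \cite{Forero,Kong}, and the detection of violated triangle inequalities \cite{Blouvshtein}. The work closest to ours is that of Deng and Wang \cite{DW}, who adapt the accelerated alternating projections of \cite{CCW} to EDMs. By \cite[Theorem 1]{DW}, their algorithm RMDS-AAP converges entrywise at a rate $\gamma\in[\frac13,1)$ if there is no noise and
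\begin{equation}\label{eq:old}
\alpha\le\frac{\gamma}{1624\,\mu r\kappa^2}.
\end{equation}
Here $\mu$ and $\kappa$ are the incoherence and the condition number of the centered Gram matrix. Kundu, Tasissa and Cai \cite{Kundu} later treat an anchor model with exact distances between the anchors. Their tolerance is of order $1/(r\mu_D^2\kappa_D^2)$, where $\mu_D$ and $\kappa_D$ are the corresponding parameters of $D^\star$. For robust principal component analysis (RPCA), the order $1/(\mu r)$ is known without a condition number \cite{HKZ,Netrapalli}, but incoherence is still required. The recent approximation schemes \cite{Bhore,Fan} for minimizing the number of violated distances need no incoherence. However, they count exact agreements, and their running time is polynomial only for fixed $r$.

Both parameters in \eqref{eq:old} exclude ordinary configurations. Points in a thin slab have a large $\kappa$. A single remote point makes $\mu r$ close to $n$, and then \eqref{eq:old} allows no outlier at all.

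Our remedy is to give each point a weight. For a \emph{known} family of vectors, rescaling to make the leverage scores even goes back to Barthe \cite{Barthe} and Forster \cite{Forster}, and it has been used in robust estimation \cite{HM,DPT}. Cohen et al.\ \cite{Cohen} reduce coherence by repeatedly lowering the weights of rows with large leverage, and \cite{WZZ} uses row weights in matrix completion. We borrow these ideas. The difficulty in RMDS is that the right weights depend on the unknown points, and that a coherent part of the Gram matrix can look like a group of outliers. We overcome it with a property of EDMs: the distance from a point to itself is zero, and the error made in predicting it controls the errors in the other distances. The main results are as follows.

\begin{itemize}
\item We give a reweighted alternating projection algorithm whose outlier tolerance involves neither $\mu$ nor $\kappa$. It converges linearly with up to a constant times $\tau$ outliers per point, where $\tau$ is the number of disjoint simplices among the points. The guarantee covers every instance satisfying \eqref{eq:old}.
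\item The convergence holds under additional dense noise, down to a multiple of the noise level. An analysis with noise was left open in \cite{DW}.
\item We show that the tolerance is optimal up to an absolute constant, and that $\kappa$ cannot be removed for RMDS-AAP itself.
\end{itemize}

\subsection{Problem Formulation and Assumptions}

\noindent\textbf{Notations.} We write $\|M\|_2$ for the spectral norm, $\|M\|_\infty$ for the largest absolute entry, and $\|M\|_{2,\infty}$ for the largest $l_2$ norm of a row. The all-one vector is $\bm1$, and $\mathcal O(r)$ is the orthogonal group. The operator $\mathcal T_\xi$ sets to zero all entries of absolute value at most $\xi$. For a symmetric $M$ with orthonormal eigenvectors $u_i$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, let $\mathcal H_r^+(M)=\sum_{i\le r}\max\{\lambda_i,0\}u_iu_i^T$. For a weight vector $w\in(0,1]^n$, let
$$
W=\diag(w),\qquad J_w=I_n-\frac{ww^T}{\|w\|_2^2}.
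$$
We put $J=J_{\bm1}$ and $\mathcal B(M)=-\frac12JMJ$. Inequalities between vectors are entrywise.

Let $X\in\mathbb{R}^{n\times r}$ have rows $x_i^T$, and assume that the points affinely span $\mathbb{R}^r$. With $d_i=\|x_i\|_2^2$,
\begin{equation}\label{eq:edm}
D^\star=d\bm1^T+\bm1d^T-2XX^T.
\end{equation}
Let $X_c=JX$. The centered Gram matrix $L^\star=X_cX_c^T=\mathcal B(D^\star)$ has the eigen-decomposition $U^\star\Lambda^\star(U^\star)^T$, with eigenvalues $\lambda_1^\star\ge\dots\ge\lambda_r^\star>0$ and $\kappa=\lambda_1^\star/\lambda_r^\star$. It is called $\mu$-incoherent if $\|U^\star\|_{2,\infty}^2\le\mu r/n$. We observe
$$
D=D^\star+S^\star+N,
$$
where $S^\star$ holds the outliers and $N$ is noise. Both are symmetric. Both have zero diagonal, since the diagonal of $D$ can be reset to zero.

\paragraph{Assumption 1.} There are $\tau\ge1$ pairwise disjoint sets of $r+1$ indices such that the points in each set are affinely independent. We call these sets \emph{simplices}. We denote by $\Delta\ge1$ the largest $l_1$ norm of the barycentric coordinates of any $x_i$ with respect to any of these simplices.

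\paragraph{Assumption 2.} Each row of $S^\star$ has at most $\alpha n$ nonzero entries. Their positions and values are arbitrary.

\medskip
The points are in \emph{general position} if every $r+1$ of them are affinely independent. In that case Assumption 1 holds with $\tau=\lfloor n/(r+1)\rfloor$, whatever $\mu$ and $\kappa$ are.

To relate Assumption 1 to incoherence, let $\phi_i=(1,x_i^T)^T$ and define the weighted leverage scores
\begin{equation}\label{eq:lev}
\ell_i(w)=w_i^2\,\phi_i^T\Big(\sum_{j=1}^n w_j^2\phi_j\phi_j^T\Big)^{-1}\phi_i .
\end{equation}
They are the diagonal entries of the orthogonal projection $P_w$ onto the column space of $W[\bm1~X]$. They sum to $r+1$, and are invariant under invertible affine maps of the points. If $L^\star$ is $\mu$-incoherent, then
\begin{equation}\label{eq:inc}
\ell_i(\bm1)=\frac1n+\|e_i^TU^\star\|_2^2\le\frac{\mu r+1}{n}.
\end{equation}
By Edmonds' base packing theorem \cite{Edmonds}, Assumption 1 holds if and only if every subspace of codimension $m$ in $\mathbb{R}^{r+1}$ misses at least $\tau m$ of the $\phi_i$, for every $m$. The scores of the vectors outside such a subspace sum to at least $m$. Hence $\mu$-incoherence implies that there are at least $\lfloor n/(\mu r+1)\rfloor$ disjoint simplices.

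\section{Algorithm}

Algorithm \ref{alg} keeps the geometrically decreasing hard thresholds of \cite{DW}, but applies them to a weighted matrix. Its low-rank step takes a symmetric matrix $Y$, weights $w$ and a parameter $t>0$, and computes
\begin{equation}\label{eq:step}
\begin{aligned}
L&=\mathcal H_r^+\big(-\tfrac12J_wYJ_w\big), &\qquad \Omega&=\frac{ww^T}{\|w\|_2^2}+L(L+tI_n)^{-1},\\
Z&=\Omega Y+Y\Omega-\Omega Y\Omega, & F_i&=Z_{ii}+2t\|\Omega e_i\|_2^2 .
\end{aligned}
\end{equation}

\begin{algorithm}[!ht]
\caption{RMDS via Reweighted Alternating Projections (RMDS-RAP)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} matrix $D$, dimension $r$, outlier budget $K>0$, threshold $\xi^0>0$, rate $\gamma\in(0,1)$.
\State \textbf{Initialization:} $D^0=0$, $w^0=\bm1$.
\For{$k=0,1,2,\dots$}
\State $W=\diag(w^k)$, \quad $\xi^{k+1}=\gamma\xi^k$
\State $S^k=W^{-1}\,\mathcal T_{\xi^k}\big(W(D-D^k)W\big)\,W^{-1}$
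\State Compute $Z$ and $F$ by \eqref{eq:step} with $Y=W(D-S^k)W$, $w=w^k$, $t=42K\xi^k/\gamma$
\State $\mathcal I^k=\{i: F_i\le\frac23\xi^{k+1}\}$
\State $D^{k+1}_{ij}=Z_{ij}/(w^k_iw^k_j)$ if $i,j\in\mathcal I^k$ and $i\ne j$; otherwise $D^{k+1}_{ij}=D^k_{ij}$
\State $w^{k+1}_i=w^k_i$ if $i\in\mathcal I^k$; otherwise $w^{k+1}_i=\gamma w^k_i$
\EndFor
\end{algorithmic}
\end{algorithm}

The matrix $L$ is the result of weighted classic MDS. The map $Y\mapsto Z$ is a damped version of the tangent space projection in \cite{CCW,DW}. The damping $L(L+tI_n)^{-1}$ is the one used for ridge leverage scores \cite{AM}. It suppresses directions that cannot yet be told apart from the remaining outliers.

The score $F_i$ is the predicted (weighted, squared) distance from point $i$ to itself, plus a penalty on the coefficients of the prediction. We will show that $Z_{ij}$ is accurate whenever $F_i$ and $F_j$ are small, and that $F_i$ can be large only if the true leverage $\ell_i(w^k)$ is large. Thus distances are updated only where this is safe, and weights are lowered only where this is needed.

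An iteration consists of one rank-$r$ partial eigen-decomposition and $O(n^2r)$ further flops; see Appendix \ref{app:impl}. This is the order of cost of the initialization of RMDS-AAP, whose later iterations avoid the eigen-decomposition of an $n\times n$ matrix. As in \cite{DW}, the analysis assumes exact arithmetic.

We measure the noise by
$$
\sigma=\max\Big\{\|N\|_\infty,\ \frac{\|N\|_{2,\infty}}{\sqrt K},\ \frac{\|N\|_2}{K}\Big\}.
$$

\begin{theorem}\label{thm:main}
Let Assumptions 1 and 2 hold. Run RMDS-RAP with $\gamma\in(0,1)$, $\xi^0\ge1.2\|D^\star\|_\infty$, and a budget $K>0$ such that
\begin{equation}\label{eq:cond}
\alpha n\le K<\frac{\gamma^4}{300}\,\tau .
\end{equation}
There is a finite $\chi$, depending only on $K$, $\gamma$ and the points up to invertible affine maps, with the following property. For every $k\ge0$ with $\xi^k\ge10\sigma$, we have $\supp(S^k)\subseteq\supp(S^\star)$,
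$$
\|S^k-S^\star\|_\infty\le2\chi\,\xi^0\gamma^k,\qquad\text{and}\qquad\|D^{k+1}-D^\star\|_\infty\le\chi\,\xi^0\gamma^{k+1}.
$$
Moreover:
\begin{enumerate}
\item[(a)] If $K\le\gamma^4\tau/1200$, one can take $\chi=(2\Delta^2)^{\lfloor\log_2(r+1)\rfloor}$.
\item[(b)] Suppose, in place of Assumption 1 and \eqref{eq:cond}, that $L^\star$ is $\mu$-incoherent and $\alpha n\le K\le\frac{\gamma^4n}{300(\mu r+1)}$. Then the conclusion holds with $\chi=1$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 1.} Without noise the bounds hold for all $k$, and they give $\|\mathcal B(D^{k+1})-L^\star\|_\infty\le2\chi\xi^0\gamma^{k+1}$ for the Gram matrix. With $\gamma=0.9$, the theorem tolerates
$$
\alpha n\le\frac1{458}\Big\lfloor\frac n{r+1}\Big\rfloor\quad\text{in general position},\qquad
\alpha\le\frac1{458(\mu r+1)}\quad\text{under $\mu$-incoherence}.
$$
The second range contains \eqref{eq:old} even when $\kappa=1$. In the first, $K$ can be chosen from $n$ and $r$ alone. Unlike \cite{DW}, we need no upper bound on $\xi^0$.

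The quantity $\Delta$ affects neither the tolerance nor the rate. In case (a), with $\gamma$ fixed and $N=0$, accuracy $\epsilon$ takes $O(\log(r+1)\log(2\Delta)+\log(\xi^0/\epsilon))$ iterations. For integer coordinates of absolute value at most $R$, Cramer's rule gives $\log\Delta=O(r\log(2rR))$.

\medskip
\noindent\textbf{Remark 2.} If $\xi^0\ge10\sigma>0$, stopping at the last $k$ with $\xi^k\ge10\sigma$ gives
$$
\|D^{k+1}-D^\star\|_\infty\le10\chi\sigma .
$$
Any known upper bound for $\sigma$ may be used in its place. Suppose that $K$ is of order $n/r$. Then $\sigma=O(r\|N\|_\infty)$ for arbitrary noise. If the entries above the diagonal of $N$ are independent, centered and sub-Gaussian with parameter $\sigma_0$, then $\|N\|_\infty=O(\sigma_0\sqrt{\log n})$ and $\|N\|_2=O(\sigma_0\sqrt n)$ with high probability \cite{Vershynin}. Hence $\sigma=O(\sigma_0\sqrt{r+\log n})$.

\medskip
Theorem \ref{thm:main} is deduced from a finer statement. Its first part assumes nothing about the geometry, so the algorithm reports valid error bars even when \eqref{eq:cond} fails because $\tau$ is too small.

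\begin{theorem}\label{thm:weights}
Let Assumption 2 hold, and run RMDS-RAP with $K\ge\alpha n$ and $\xi^0\ge1.2\|D^\star\|_\infty$. For every $k\ge0$ with $\xi^k\ge10\sigma$:
\begin{enumerate}
\item[(a)] $\supp(S^k)\subseteq\supp(S^\star)$, and for all $i,j$,
$$
|S^k_{ij}-S^\star_{ij}|\le\frac{2\xi^k}{w_i^kw_j^k},\qquad|D^{k+1}_{ij}-D^\star_{ij}|\le\frac{\xi^{k+1}}{w_i^{k+1}w_j^{k+1}};
$$
\item[(b)] $w^k\ge w^{k+1}\ge w^\star$ for every $w^\star\in(0,1]^n$ that satisfies
\begin{equation}\label{eq:good}
\max_i\ell_i(w^\star)\le\frac{\gamma^4}{300K}.
\end{equation}
\end{enumerate}
\end{theorem}

The coordinates are obtained by applying classic MDS to the cleaned matrix $D-S^k$.

\begin{proposition}\label{prop:points}
In the setting of Theorem \ref{thm:main}, let $\xi^k\ge10\sigma$ and put
$$
\eta_1=2\alpha n\,\chi\xi^k+\|N\|_2,\qquad\eta_2=2\sqrt{\alpha n}\,\chi\xi^k+\|N\|_{2,\infty}.
$$
Let $U\Lambda U^T$ be the rank-$r$ eigen-decomposition of $\mathcal H_r^+\mathcal B(D-S^k)$, and let $X^k=U\Lambda^{1/2}$. If $\eta_1\le\lambda_r^\star$, there is $G\in\mathcal O(r)$ such that, for all $i$,
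$$
\|X^k-X_cG\|_2\le\frac{2\eta_1}{\sqrt{\lambda_r^\star}},\qquad
\|e_i^T(X^k-X_cG)\|_2\le\frac{\eta_2+2\sqrt{\ell_i(\bm1)}\,\eta_1}{\sqrt{\lambda_r^\star}}.
$$
\end{proposition}

\noindent\textbf{Remark 3.} Since $\ell_i(\bm1)\le1$, all the points converge at rate $\gamma$ when $N=0$. In case (b) of Theorem \ref{thm:main}, with $N=0$ and $\xi^0=O(\|D^\star\|_\infty)$, the second bound is $O(\sqrt{\mu r\kappa\lambda_1^\star/n}\,\gamma^k)$. This is the order obtained in \cite[Proposition 1]{DW}.

\section{Lower Bounds}

The following examples show how much room Theorem \ref{thm:main} leaves, and why the algorithm had to be changed.

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(a)] Let $r\ge1$, $\tau\ge2$ and $n\ge(r+1)\tau$. There are two configurations with different EDMs, both satisfying Assumption 1 with $\Delta\le3$, that produce the same $D$ with $N=0$ and at most $\lceil\tau/4\rceil$ outliers per row.
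\item[(b)] Let $r=2$, $n=3\tau+2$ and $R\ge1$. Every estimator of $D^\star$ has entrywise error at least $R^2\|N\|_\infty>0$ on some instance that has one corrupted pair and satisfies Assumption 1 with $\Delta\le2R$.
\item[(c)] Let $\kappa>1$ and $\tau\ge1$. There is a noiseless planar instance satisfying Assumption 1, with $n\le8\tau$, $\mu\le2$, condition number $\kappa$, and at most $\lfloor2\tau/\kappa\rfloor+1$ outliers per row, on which RMDS-AAP fails. For every $\xi^0\ge\|D^\star\|_\infty$ and $\gamma\in(0,1)$, all its iterates satisfy $\|L^k-L^\star\|_2\ge\lambda_2^\star$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Noiseless Case.} By (a), condition \eqref{eq:cond} is optimal up to its constant. By (c), RMDS-AAP cannot tolerate more than a fraction of order $1/\kappa$, and one corrupted pair defeats it once $\kappa>2\tau$.

\medskip
\noindent\textbf{Noisy Case.} By (b), the factor $\chi=2\Delta^2$ for planar configurations has the right order. Next, take $n=(r+1)\tau$ in (a), and move both configurations slightly into general position. The perturbation can be absorbed into an arbitrarily small $N$, while $\Delta\le4$ and the two EDMs stay apart. So even in general position, an error bound as in Remark 2 with $\chi$ depending only on $r$ and $\Delta$ requires $\alpha=O(1/r)$.

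\section{Proofs}

Section \ref{sec:lemmas} states the lemmas. Theorem \ref{thm:weights} is proved by induction in Sections \ref{sec:init} and \ref{sec:iter}. Theorem \ref{thm:main} and the two propositions follow in the remaining subsections.

\subsection{Useful Lemmas}\label{sec:lemmas}

\begin{lemma}[{\cite[Lemma 4]{Netrapalli}}]\label{lem:sparse}
A symmetric matrix $S$ with at most $K$ nonzero entries per row satisfies $\|S\|_2\le K\|S\|_\infty$.
\end{lemma}

Such a matrix also satisfies $\|S\|_{2,\infty}\le\sqrt K\|S\|_\infty$.

\begin{lemma}\label{lem:weyl}
If $A$ is positive semi-definite of rank at most $r$ and $M$ is symmetric, then $\|M-\mathcal H_r^+(M)\|_2\le\|M-A\|_2$.
\end{lemma}

This is Weyl's inequality: all eigenvalues of $M$ are at least $-\|M-A\|_2$, and all but the first $r$ are at most $\|M-A\|_2$.

The next two lemmas share the following setting. Fix $w\in(0,1]^n$, $K>0$, $\varepsilon>0$ and $C>2$. Let $Y^\star=WD^\star W$ and $Y=Y^\star+E$, where $E$ is symmetric with zero diagonal, and
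\begin{equation}\label{eq:E}
\|E\|_2\le\varepsilon K,\qquad\|E\|_{2,\infty}\le\varepsilon\sqrt K .
\end{equation}
Let $Z$ and $F$ be given by \eqref{eq:step} with $t=C\varepsilon K/2$.

\begin{lemma}[Small scores certify accuracy]\label{lem:sound}
For all $i,j$,
$$
|Z_{ij}-Y^\star_{ij}|\le\frac{F_i+F_j}2+\frac{4\varepsilon}{C-2}.
$$
\end{lemma}

\begin{lemma}[Small leverage gives a small score]\label{lem:complete}
For every $i$, with $b=\sqrt{K\ell_i(w)}$,
$$
F_i\le\varepsilon\Big(2b+(C+1)b^2+\frac{(1+2b)^2}{C-1}\Big).
$$
\end{lemma}

Lemma \ref{lem:complete} involves the leverage of point $i$ only. The other points may be arbitrarily coherent.

\begin{lemma}[Good weights exist]\label{lem:exist}
Let Assumption 1 hold. For every $\theta>1/\tau$ there is $w\in(0,1]^n$ with $\max_i\ell_i(w)\le\theta$. If $\theta\ge4/\tau$, it can be chosen so that $\min_iw_i^2\ge(2\Delta^2)^{-\lfloor\log_2(r+1)\rfloor}$.
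\end{lemma}

Lemmas \ref{lem:sound}--\ref{lem:exist} are proved in Appendix \ref{app:lemmas}.

\subsection{Proof for the Initialization Phase}\label{sec:init}

The induction hypotheses are
\begin{subequations}
\begin{align}
w_i^kw_j^k\,|D^k_{ij}-D^\star_{ij}|&\le0.9\,\xi^k&&\text{for all }i,j,\label{eq:H1}\\
w^k&\ge w^\star&&\text{for all }w^\star\in(0,1]^n\text{ satisfying \eqref{eq:good}}.\label{eq:H2}
\end{align}
\end{subequations}
They hold for $k=0$, because $D^0=0$, $w^0=\bm1$ and $0.9\xi^0\ge\|D^\star\|_\infty$. By construction, the weights are positive and nonincreasing in $k$, and every $D^k$ and $S^k$ is symmetric with zero diagonal.

\subsection{Proof for the Iteration Phase}\label{sec:iter}

Assume \eqref{eq:H1} and \eqref{eq:H2} at a step $k$ with $\xi^k\ge10\sigma$. Write $w=w^k$ and $\xi=\xi^k$.

\medskip
\noindent\textbf{Bounding the outlier error.} We have
$$
W(D-D^k)W=WS^\star W+V,\qquad V=W(D^\star-D^k+N)W .
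$$
By \eqref{eq:H1} and $w\le\bm1$, $\|V\|_\infty\le0.9\xi+\sigma\le\xi$. So thresholding removes every entry with $S^\star_{ij}=0$, and $\supp(S^k)\subseteq\supp(S^\star)$. At an entry that is kept, $w_iw_j|S^k_{ij}-S^\star_{ij}|=|V_{ij}|\le\xi$. At an entry that is removed, $w_iw_j|S^\star_{ij}|\le\xi+|V_{ij}|\le2\xi$. Therefore
\begin{equation}\label{eq:S}
\|W(S^k-S^\star)W\|_\infty\le2\xi .
\end{equation}
The matrix $Y$ of the algorithm equals $WD^\star W+E$, with $E=W(S^\star-S^k)W+WNW$. The first term of $E$ has at most $K$ nonzero entries per row. By Lemma \ref{lem:sparse} and the definition of $\sigma$, condition \eqref{eq:E} holds with $\varepsilon=2.1\xi$. The parameter $t=42K\xi/\gamma$ then corresponds to $C=40/\gamma$.

\medskip
\noindent\textbf{Bounding the distance error.} Let $i\ne j$. If both lie in $\mathcal I^k$, their weights do not change. Since $C-2\ge38/\gamma$, Lemma \ref{lem:sound} gives
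$$
w_i^{k+1}w_j^{k+1}|D^{k+1}_{ij}-D^\star_{ij}|=|Z_{ij}-Y^\star_{ij}|\le\Big(\frac23+\frac{8.4}{38}\Big)\gamma\xi\le0.9\,\xi^{k+1}.
$$
Otherwise $D^{k+1}_{ij}=D^k_{ij}$ and $w_i^{k+1}w_j^{k+1}\le\gamma w_iw_j$, so the same bound follows from \eqref{eq:H1}. The diagonal error is zero. This proves \eqref{eq:H1} at step $k+1$.

\medskip
\noindent\textbf{Bounding the weights.} Suppose that $\ell_i(w)\le\gamma^2/(300K)$. In Lemma \ref{lem:complete} we then have $b^2\le\gamma^2/300$, $b\le0.058\gamma$, $C+1\le41/\gamma$ and $C-1\ge39/\gamma$. Hence
$$
F_i\le2.1\,(0.116+0.137+0.032)\,\gamma\xi<\tfrac23\xi^{k+1},
$$
and $i\in\mathcal I^k$.

Now let $i\notin\mathcal I^k$, and let $w^\star$ satisfy \eqref{eq:good}. By \eqref{eq:H2}, $\sum_jw_j^2\phi_j\phi_j^T\succeq\sum_j(w_j^\star)^2\phi_j\phi_j^T$. The previous paragraph and \eqref{eq:lev} yield
$$
\frac{\gamma^2}{300K}<\ell_i(w)\le\Big(\frac{w_i}{w_i^\star}\Big)^2\ell_i(w^\star)\le\Big(\frac{w_i}{w_i^\star}\Big)^2\frac{\gamma^4}{300K}.
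$$
Thus $w_i^{k+1}=\gamma w_i>w_i^\star$. The other weights are unchanged, so \eqref{eq:H2} holds at step $k+1$.

Since the thresholds decrease, the condition $\xi^k\ge10\sigma$ at one step implies it at all earlier steps. The induction and \eqref{eq:S} prove Theorem \ref{thm:weights}. \qed

\subsection{Proof for Theorem \ref{thm:main}}

Let $\theta=\gamma^4/(300K)$. By \eqref{eq:cond}, $\theta>1/\tau$, so Lemma \ref{lem:exist} provides $w^\star$ satisfying \eqref{eq:good}. Theorem \ref{thm:weights} gives the conclusion with $\chi=1/\min_i(w_i^\star)^2$. Condition \eqref{eq:good} is invariant under invertible affine maps, and involves neither $S^\star$ nor $N$.

In case (a) we have $\theta\ge4/\tau$, and the second part of Lemma \ref{lem:exist} bounds $\chi$. In case (b), \eqref{eq:inc} shows that $w^\star=\bm1$ satisfies \eqref{eq:good}. \qed

\subsection{Proof for Proposition \ref{prop:points}}

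Let $E=S^\star-S^k+N$ and $M=\mathcal B(D-S^k)=L^\star+\mathcal B(E)$. By Theorem \ref{thm:main} and Lemma \ref{lem:sparse}, $\|E\|_2\le\eta_1$ and $\|E\|_{2,\infty}\le\eta_2$. Thus $\|M-L^\star\|_2\le\eta_1/2$, and $\Lambda\succeq\frac12\lambda_r^\star I_r$. In particular $U^T\bm1=0$, because $M\bm1=0$. With $P=P_{\bm1}$ and $A=(U^\star)^TX^k$, we can therefore write
$$
X^k=U^\star A+(I_n-P)X^k .
$$

\noindent\textbf{The first term.} By Lemma \ref{lem:weyl}, $\|AA^T-\Lambda^\star\|_2\le\|\mathcal H_r^+(M)-L^\star\|_2\le\eta_1$. Take a polar decomposition $A=A_1G_0$ with $A_1=(AA^T)^{1/2}$ and $G_0\in\mathcal O(r)$, and put $A_2=(\Lambda^\star)^{1/2}$. For a unit eigenvector $v$ of $A_1-A_2$ with eigenvalue $s$,
$$
v^T(A_1^2-A_2^2)v=s\,v^T(A_1+A_2)v .
$$
Hence $\|A_1-A_2\|_2\le\eta_1/\sqrt{\lambda_r^\star}$. The matrices $U^\star A_2G_0$ and $X_c$ have the same Gram matrix, so $U^\star A_2G_0=X_cG$ for some $G\in\mathcal O(r)$. It follows that $U^\star A-X_cG=U^\star(A_1-A_2)G_0$ has spectral norm at most $\eta_1/\sqrt{\lambda_r^\star}$. Its $i$-th row has norm at most $\sqrt{\ell_i(\bm1)}\,\eta_1/\sqrt{\lambda_r^\star}$.

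\medskip
\noindent\textbf{The second term.} From $X^k=MU\Lambda^{-1/2}$ and $(I_n-P)L^\star=0$,
$$
(I_n-P)X^k=-\tfrac12(I_n-P)EU\Lambda^{-1/2}.
$$
Its spectral norm is at most $\eta_1/\sqrt{2\lambda_r^\star}$, and its $i$-th row has norm at most $(\eta_2+\sqrt{\ell_i(\bm1)}\,\eta_1)/\sqrt{2\lambda_r^\star}$. Adding the bounds for the two terms finishes the proof. \qed

\subsection{Proof for Proposition \ref{prop:lower}}

\noindent\textbf{Part (a).} Place $\tau$ points at each of $e_1,\dots,e_r$, and the remaining points at the origin. Split the points at $e_r$ into sets $A$ and $B$ of sizes $\lceil\tau/2\rceil$ and $\lfloor\tau/2\rfloor$. The second configuration is obtained by moving $B$ to $-e_r$. Both contain $\tau$ disjoint simplices with vertices $\{0,e_1,\dots,e_{r-1},e_r\}$ or $\{0,e_1,\dots,e_{r-1},-e_r\}$, and $\Delta\le3$.

The two EDMs differ exactly on the pairs between $A$ and $B$. Color $A\times B$ as a checkerboard. Let $D$ agree with the first EDM on the black pairs, with the second on the white pairs, and with both elsewhere. Then $D$ differs from either EDM in at most $\lceil\tau/4\rceil$ entries per row.

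\medskip
\noindent\textbf{Part (b).} Let $x_1=Re_1$ and $x_2=Re_2$, and place $\tau$ points at each of $0,e_1,e_2$. With these $\tau$ triangles, $\Delta=2R-1$. Let $T=e_1e_2^T+e_2e_1^T$, and define two configurations by
$$
x_i^\pm=(I_2\mp\epsilon T)x_i\quad(i\le2),\qquad x_i^\pm=(I_2\pm\epsilon T)x_i\quad(i>2).
$$
For small $\epsilon>0$, both have $\Delta\le2R$. Their EDMs satisfy
$$
D^+_{ij}-D^-_{ij}=\begin{cases}
4\epsilon(x_i-x_j)^TT(x_i-x_j)\in\{0,-8\epsilon\},&i,j>2,\\
4\epsilon(x_j^TTx_j-x_i^TTx_i)=0,&i\le2<j,\\
8\epsilon R^2,&(i,j)=(1,2).
\end{cases}
$$
So $D=\frac12(D^++D^-)$ arises from either configuration, with $\|N\|_\infty=4\epsilon$ and an outlier at the pair $(1,2)$. On one of the two instances, the estimate of that entry is wrong by at least $4\epsilon R^2$.

\medskip
\noindent\textbf{Part (c).} RMDS-AAP starts with $L^1=\mathcal H_r^+\mathcal B(D-\mathcal T_{\xi^0}(D))$. Let $Q_k$ be the orthogonal projection onto the range of $L^k$, and let $\mathcal A(L)_{ij}=L_{ii}+L_{jj}-2L_{ij}$. The update is
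$$
M_k=\mathcal B\big(D-\mathcal T_{\xi^k}(D-\mathcal A(L^k))\big),\qquad L^{k+1}=\mathcal H_r^+(Q_kM_k+M_kQ_k-Q_kM_kQ_k).
$$
Let $q=\lfloor2\tau/\kappa\rfloor+1\le2\tau$. Place $\tau$ points at each of the four corners $(\pm1,\pm\kappa^{-1/2})$, and two groups $A,B$ of $q$ points each at the origin. If $a,b$ are the columns of $X$, then $L^\star=aa^T+bb^T$ has eigenvalues $4\tau$ and $4\tau/\kappa$, and $\mu=n/(4\tau)\le2$. Add the outlier $4$ to every pair between $A$ and $B$. Then $\mathcal T_{\xi^0}(D)=0$ and
$$
\mathcal B(D)=aa^T+bb^T+gg^T-hh^T,\qquad g=\bm1_A-\bm1_B,\quad h=J(\bm1_A+\bm1_B),
$$
where $\bm1_A,\bm1_B$ are indicator vectors. The vectors $a,b,g,h$ are orthogonal, and $\|g\|_2^2=2q>\|b\|_2^2$. Hence $L^1=aa^T+gg^T$.

Let $\Pi$ be a permutation matrix that swaps each corner point with a mirror image in the first axis and fixes $A\cup B$. It commutes with $D$, and satisfies $\Pi L^1=L^1$ and $\Pi b=-b$. If $\Pi L^k=L^k$, then $\Pi Q_k=Q_k$ and $\Pi$ commutes with $M_k$, so $\Pi L^{k+1}=L^{k+1}$. Therefore $L^kb=0$ for all $k$, whereas $L^\star b=\lambda_2^\star b$. \qed

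\section*{Conclusion}

We have shown that alternating projections for RMDS need neither incoherence nor good conditioning, once the points are reweighted according to their predicted self-distances. The tolerated number of outliers per point is proportional to the number of disjoint simplices in the configuration. This order is optimal in the worst case, and the convergence is stable under noise.

The study is theoretical, and the algorithm has not been tested numerically. It remains open to close the gap between the constants $1/300$ and $1/4$, and to find the best dependence of the noise bound on $\Delta$ when $r\ge3$.

\appendix

\section{Implementation Details}\label{app:impl}

Thresholding, weighting, and multiplication by $J_w$ take $O(n^2)$ flops. The partial eigen-decomposition returns the positive eigenpairs $(\lambda_j,u_j)$ of $L$, for $j\le r'\le r$. Then $\Omega=V\Gamma V^T$, where
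$$
V=\Big[\frac{w}{\|w\|_2}~~u_1~\cdots~u_{r'}\Big],\qquad\Gamma=\diag\Big(1,\frac{\lambda_1}{\lambda_1+t},\dots,\frac{\lambda_{r'}}{\lambda_{r'}+t}\Big),
$$
and $V$ has orthonormal columns. The matrix $Z$ is formed from $YV$ and $V^TYV$ in $O(n^2r)$ flops. The norms $\|\Omega e_i\|_2=\|\Gamma V^Te_i\|_2$ take $O(nr)$ flops in total.

\section{Proofs for the Lemmas}\label{app:lemmas}

We use two facts about \eqref{eq:step}. First, $J_ww=0$ implies $Lw=0$, so $\Omega w=w$. Writing $\omega_i=\Omega e_i$ and $v_i=e_i-\omega_i$, we get
\begin{equation}\label{eq:v}
v_i\perp w,\qquad Z_{ij}=Y_{ij}-v_i^TYv_j .
\end{equation}
Second, \eqref{eq:edm} gives $Y^\star=(Wd)w^T+w(Wd)^T-2WXX^TW$. Hence
\begin{equation}\label{eq:neg}
v^TY^\star v'=-2\langle X^TWv,X^TWv'\rangle\qquad\text{for all }v,v'\perp w .
\end{equation}

\subsection{Proof for Lemma \ref{lem:sound}}

Let $y_i=X^TWv_i$. By \eqref{eq:v} and \eqref{eq:neg},
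\begin{equation}\label{eq:split}
Z_{ij}-Y^\star_{ij}=2\langle y_i,y_j\rangle+R_{ij},\qquad R_{ij}=\omega_i^TEe_j+e_i^TE\omega_j-\omega_i^TE\omega_j .
\end{equation}
Put $b_i=\sqrt K\|\omega_i\|_2$ and $\beta_i=\varepsilon(2b_i+b_i^2)$. By \eqref{eq:E},
$$
|R_{ij}|\le\varepsilon(b_i+b_j+b_ib_j)\le\tfrac12(\beta_i+\beta_j).
$$
Since $Y^\star_{ii}=0$, the case $j=i$ of \eqref{eq:split} gives $2\|y_i\|_2^2\le Z_{ii}+\beta_i$. Using $2|\langle y_i,y_j\rangle|\le\|y_i\|_2^2+\|y_j\|_2^2$, we obtain
$$
|Z_{ij}-Y^\star_{ij}|\le\tfrac12(Z_{ii}+2\beta_i)+\tfrac12(Z_{jj}+2\beta_j).
$$
Finally $F_i=Z_{ii}+C\varepsilon b_i^2$, so
$$
Z_{ii}+2\beta_i=F_i+\varepsilon\big(4b_i-(C-2)b_i^2\big)\le F_i+\frac{4\varepsilon}{C-2}.
$$
The same bound for $j$ completes the proof. \qed

\subsection{Proof for Lemma \ref{lem:complete}}

Let $M=-\frac12J_wYJ_w$ and $H=M-L$. Then
$$
M=A-\tfrac12J_wEJ_w,\qquad A=J_wWXX^TWJ_w ,
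$$
where $A$ is positive semi-definite of rank at most $r$. By \eqref{eq:E} and Lemma \ref{lem:weyl},
\begin{equation}\label{eq:MH}
M+tI_n\succeq\frac{(C-1)\varepsilon K}2I_n,\qquad\|H\|_2\le\frac{\varepsilon K}2 .
\end{equation}
Also $HL=0$, and therefore $H^2\preceq M^2$. Consider the quadratic function
$$
f(\omega)=2(e_i-\omega)^TM(e_i-\omega)+2t\|\omega\|_2^2 .
$$
When $e_i-\omega\perp w$, its first term equals $-(e_i-\omega)^TY(e_i-\omega)$. Since $Y_{ii}=0$, \eqref{eq:v} shows that $F_i=f(\omega_i)$. We compare $\omega_i$ with $p=P_we_i$, which satisfies $\sqrt K\|p\|_2=b$.

\medskip
\noindent\textbf{Bounding $f(p)$.} The vector $v=e_i-p$ is orthogonal to $w$ and to the columns of $WX$. So $v^TY^\star v=0$ by \eqref{eq:neg}. Together with $E_{ii}=0$, this gives
$$
f(p)=2p^TEe_i-p^TEp+2t\|p\|_2^2\le\varepsilon\big(2b+(C+1)b^2\big).
$$

\noindent\textbf{Bounding $f(\omega_i)-f(p)$.} From $Mw=0$ and $ML=L^2$ we get $(M+tI_n)\Omega=L+t\,ww^T/\|w\|_2^2$. Thus
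$$
\nabla f(\omega_i)=4(M+tI_n)\omega_i-4Me_i=-4He_i+\frac{4tw_i}{\|w\|_2^2}\,w .
$$
The vector $h=p-\omega_i=v_i-v$ is orthogonal to $w$. By \eqref{eq:MH},
\begin{align*}
f(p)-f(\omega_i)&=-4h^THe_i+2h^T(M+tI_n)h\\
&\ge-4\|h\|_2\|He_i\|_2+(C-1)\varepsilon K\|h\|_2^2\ \ge\ -\frac{4\|He_i\|_2^2}{(C-1)\varepsilon K}.
\end{align*}
Since $J_wv=v$ and $Av=0$, we have $Mv=-\frac12J_wE(e_i-p)$. Therefore
$$
\|He_i\|_2\le\|Hp\|_2+\|Mv\|_2\le\frac{\varepsilon\sqrt K}2\,b+\frac{\varepsilon\sqrt K}2(1+b)=\frac{\varepsilon\sqrt K}2(1+2b).
$$
It follows that $F_i\le f(p)+\varepsilon(1+2b)^2/(C-1)$, which is the claim. \qed

\subsection{Proof for Lemma \ref{lem:exist}}

\noindent\textbf{Existence.} We use the log-determinant argument of Barthe \cite{Barthe}; see also \cite{HM}. For $y\in[0,\infty)^n$, let
$$
g(y)=\log\det\Big(\sum_ie^{-y_i}\phi_i\phi_i^T\Big)+\theta\sum_iy_i .
$$
Keeping only the terms of one simplex $B$ shows that the log-determinant is at least $c_B-\sum_{i\in B}y_i$, where $c_B=\log\det\sum_{i\in B}\phi_i\phi_i^T$ is finite. Averaging over the $\tau$ disjoint simplices gives
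$$
g(y)\ge\frac1\tau\sum_Bc_B+\Big(\theta-\frac1\tau\Big)\sum_iy_i .
$$
So $g$ attains its minimum at some $y$. Put $w_i=e^{-y_i/2}$. Since $\partial g/\partial y_i=\theta-\ell_i(w)$, optimality gives
\begin{equation}\label{eq:kkt}
\ell_i(w)\le\theta\quad\text{for all }i,\qquad\ell_i(w)=\theta\quad\text{if }w_i<1 .
\end{equation}

\noindent\textbf{Bounding the smallest weight.} Let $\theta\ge4/\tau$. Put $\psi_i=(\sum_jw_j^2\phi_j\phi_j^T)^{-1/2}\phi_i$, so that
$$
\sum_iw_i^2\psi_i\psi_i^T=I_{r+1},\qquad w_i^2\|\psi_i\|_2^2=\ell_i(w).
$$
Let $T(a)=\{i:w_i^2\le a\}$. Suppose that $a<1$ and $T(a)\ne\emptyset$, and set $a'=2\Delta^2a$. Fix a simplex $B$, and let $\Pi$ be the orthogonal projection onto the span of $\{\psi_j:j\in B\cap T(a')\}$.

Every $\psi_i$ is a combination of $\{\psi_j\}_{j\in B}$ whose coefficients have $l_1$ norm at most $\Delta$. For $j\notin T(a')$ we have $\|\psi_j\|_2^2\le\theta/a'$. Hence, for $i\in T(a)$,
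$$
w_i^2\|(I_{r+1}-\Pi)\psi_i\|_2^2\le\frac{a\Delta^2\theta}{a'}=\frac\theta2 .
$$
By \eqref{eq:kkt}, it follows that $w_i^2\|\Pi\psi_i\|_2^2\ge\theta/2$. Summing over $T(a)$,
$$
\frac\theta2|T(a)|\le\sum_iw_i^2\|\Pi\psi_i\|_2^2=\tr\Pi=|B\cap T(a')|.
$$
In particular, every simplex meets $T(a')$. Summing over the disjoint simplices yields
\begin{equation}\label{eq:grow}
|T(a')|\ge\max\{\tau,\,2|T(a)|\}.
\end{equation}
Now let $m=\lfloor\log_2(r+1)\rfloor\ge1$ and $a_j=(2\Delta^2)^j\min_iw_i^2$. Suppose that $a_m<1$. Applying \eqref{eq:grow} to $a_0,\dots,a_{m-1}$ gives $|T(a_m)|\ge2^{m-1}\tau$. Then \eqref{eq:kkt} implies
$$
r+1=\sum_i\ell_i(w)\ge\theta\,2^{m-1}\tau\ge2^{m+1}>r+1,
$$
a contradiction. Hence $a_m\ge1$, which is the stated bound. \qed

\end{document}
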